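# Minimax Regret of Networked Bandits with Anomalous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known influence network lets a bandit learner pool the feedback of $n$ users, but some users may not follow the network. We study the model of Cheng and Maghsudi, in which the users' $d$-dimensional parameters equal a network term plus a residual with $s_0$ nonzero entries. We give an algorithm with regret $\tilde O(\sqrt{T(\Gamma+ms_0)})$. Here $\Gamma$ is an effective dimension, which is $\tilde O(rd)$ for a network of rank $r$, and $m$ is the smaller of $d$ and the number of arms. The bound needs no context diversity, compatibility, or signal-strength condition.

When the residual is confined to $k$ users and the number of arms is bounded, $s_0$ improves to $\min\{s_0,k\sqrt d\}+ks_0/n$. We prove lower bounds that match both results up to logarithmic factors, for long horizons and in the worst case over networks of a given rank.

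**Index Terms:** Contextual bandits, networked bandits, anomalous users, minimax regret.

## I. Introduction

A recommender system learns faster when it shares observations among related users. Sharing also exposes it to users whose preferences the network predicts wrongly. Cheng and Maghsudi [1] model this with the parameter matrix $\Theta W+V$, where $W$ is a known influence matrix and $V$ is an unknown residual with $s_0$ nonzero entries. Their main theorem bounds the regret of their algorithm, NELA, by a burn-in term plus

$$O\big(\Gamma_0\sqrt T+\sqrt{s_0T}\log s_0\big),\tag{1}$$

where $\Gamma_0$ is $nd$ times a logarithm depending on $W$. It assumes nearly symmetric and diverse contexts, a compatibility condition, and a lower bound on the nonzero entries of $V$.

General methods already improve the leading term of (1). Suppose that there are $M$ arms per round, let $m=\min\{M,d\}$, and let $W$ have rank $r$. Independent learners for the users achieve $\tilde O(\sqrt{ndT})$ [2]. Reductions to regression [3]–[6] apply to a cover of the model class, whose log-size is $\tilde O(rd+s_0)$. The best guarantee we know of for arbitrary i.i.d. contexts is therefore

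$$\tilde O\Big(\sqrt{T\min\{nd,\ m(rd+s_0)\}}\Big).\tag{2}$$

This bound charges the factor $m$ to the network as well as to the anomalies. It also makes no use of the fact that anomalous entries may belong to a few users, who rarely arrive. We remove both losses. Our contributions are as follows.

- We prove the bound $\tilde O(\sqrt{T\min\{nd,\Gamma+ms_0\}})$ for every network and every context distribution. It replaces the factor $\Gamma_0$ in (1) by $\sqrt\Gamma$, where $\Gamma\le\Gamma_0$, and improves (2) by a factor of up to $\sqrt m$.
- If at most $k$ users are anomalous, we also prove $\tilde O(\sqrt{mT(\Gamma+k\sqrt d+ks_0/n)})$. This improves (2) by a factor of up to $d^{1/4}$, even with two arms.
- We prove matching lower bounds. They determine the minimax regret for every $M$ when only $s_0$ is constrained, and for every pair $(k,s_0)$ when $M$ is bounded. The lower bounds on the cost of anomalies hold for every network.

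Our results are statistical: the algorithm uses exhaustive search. Section II discusses earlier work, and Section III states the model. Sections IV and V give the algorithm and its guarantees. Section VI concludes, and the Appendix contains the proofs.

## II. Related Work

Networks were used to share information among contextual bandits in [7], [8]. Regret bounds in terms of a spectral effective dimension appear in [9], [10]. These models have no sparse residual.

Xu and Bastani [11] and Huang *et al.* [12] study a common parameter with sparse task-specific deviations, using conditions on the context covariances. For sparse bandits without such conditions, polynomial dependence on the number of arms is known to be unavoidable [13]. Our first bound confines this dependence to the sparse part.

Another line of work treats adversarial or corrupted users [14]–[16], and Kim [17] treats outlier tasks in offline regression without eigenvalue lower bounds. In our problem, anomalous users have linear preferences and must also be served well.

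We borrow several techniques. Comparing estimated and true gaps across epochs follows [4], [18]. Updating a design within an epoch without using payoffs follows [19], [20]. Our local exploration resembles [6] and uses volumetric spanners [21], [22]. The screening step is a form of trimmed least squares [23]. That a $d$-dimensional signal can be detected at cost $\sqrt d$ is classical [24], and related estimates were used for bandit model selection in [25].

## III. Problem Formulation

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\psi(a)=\min\{1,|a|\}$, and $\operatorname{clip}$ is the projection onto $[-2,2]$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $C$ and $c_0$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides factors polylogarithmic in $n,d,M,T$ and the norm bounds below. We assume $T\ge2$.

The known matrix $W\in\mathbb R^{n\times n}$ is nonnegative, and each of its columns $w_i$ sums to one. User $i$ has the unknown parameter $\bar\theta_i=\Theta w_i+v_i$, where $\Theta\in\mathbb R^{d\times n}$ and $V=(v_1,\dots,v_n)$. The user is *anomalous* if $v_i\ne0$.

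In round $t$, a uniformly random user $u_t$ arrives with a list $\mathcal A_t$ of $M$ arms in $\mathbb R^d$. The learner chooses $x_t\in\mathcal A_t$ and observes

$$y_t=f(u_t,x_t)+\eta_t,\qquad f(i,x)=x^\top\bar\theta_i,$$

where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. In a *context* $c=(i,\mathcal A)$, the gap of an arm is $\Delta(x)=\max_{x'\in\mathcal A}f(i,x')-f(i,x)$. The regret $R(T)$ is the expected sum of the gaps of the chosen arms.

**Assumption 1 (Sparsity).** The matrix $V$ has at most $k$ nonzero columns and at most $s_0$ nonzero entries, where $1\le k\le n$ and $k\le s_0\le kd$.

The setting of [1], which constrains only $s_0$, is the case $k=\min\{s_0,n\}$.

**Assumption 2 (Boundedness).** All arms satisfy $\|x\|\le1$. Moreover, $\|\bar\theta_i\|\le1$ for all $i$, $\|\Theta\|_F\le s_\theta$, and $\|V\|_F\le s_v$.

Other known bounds and noise variances reduce to these by rescaling and adding Gaussian noise. The learner knows $T,k,s_0,s_\theta,s_v$. We define the effective dimension

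$$\Gamma=d\log\det\Big(I+\frac{s_\theta^2T}{nd}WW^\top\Big).$$

## IV. Algorithm

Our algorithm, NESS (NEtworked bandits with Sparse fitting and Screening), is built from a procedure Serve that handles a set $U$ of users. The procedure works in epochs. During an epoch it holds a fixed predictor $\hat f$ with values in $[-2,2]$, and its choices do not use that epoch's payoffs.

Number the rounds of an epoch $t=1,\dots,N$, and put $z_t=(u_t,x_t)$. Let $\phi(i,x)=w_i\otimes x$, $\phi_t=\phi(z_t)$, and $\theta=\operatorname{vec}(\Theta)$. We identify a matrix $B\in\mathbb R^{d\times n}$ with the function $B(i,x)=x^\top B(:,i)$, so that $f=\phi^\top\theta+V$. We write $\vec B=(B(z_t))_{t\le N}$. In rounds with $u_t\notin U$, we set $\phi_t,y_t,\eta_t$, and $\vec B_t$ to zero.

Let $\Phi$ have rows $\phi_t^\top$, and let $\lambda=s_\theta^{-2}$. For $a\in\mathbb R^N$, define

$$A_t=\lambda I+\sum_{j<t}\phi_j\phi_j^\top,\qquad \omega_t(z)=\sqrt{\phi(z)^\top A_t^{-1}\phi(z)},$$

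$$\mathcal R_t[a](z)=\phi(z)^\top A_t^{-1}\sum_{j<t}\phi_ja_j,\qquad Q(a)=\min_{\vartheta}\big\{\|a-\Phi\vartheta\|^2+\lambda\|\vartheta\|^2\big\}.$$

In a context $(i,\mathcal A)$, the estimated gap is $g(x)=\max_{x'\in\mathcal A}\hat f(i,x')-\hat f(i,x)\in[0,4]$. An arm with $g(x)=0$ is *greedy*.

**Network exploration.** With $\beta=4+\sqrt{2\log(2MT)}$, this rule plays

$$x_t\in\arg\max_{x\in\mathcal A_t}\big\{\beta\,\psi(\omega_t(u_t,x))-g(x)/10\big\}.\tag{3}$$

**Local exploration.** Given $\epsilon>0$, let $J=\max\{0,\lceil\log_2(4/\epsilon)\rceil\}$. For $0\le j\le J$, let $\mathcal A^j=\{x\in\mathcal A:g(x)\le2^j\epsilon\}$. Choose a multiset $\mathcal B_j$ of at most $2m$ arms from $\mathcal A^j$ such that

$$h(x)^2\le\sum_{x'\in\mathcal B_j}h(x')^2\quad\text{for all }x\in\mathcal A^j\text{ and all linear }h.\tag{4}$$

Lemma 6 shows that one exists. The distribution $q$ assigns mass $2^{-j}/(4m)$ to each element of each $\mathcal B_j$, and the remaining mass to a greedy arm.

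At the end of an epoch, Serve updates its predictor in one of two modes.

**Fit.** Let $\mathcal V$ consist of the matrices with at most $s_0$ nonzero entries, each a multiple of $(dT)^{-1/2}$ in $[-s_v,s_v]$. Compute

$$\hat V\in\arg\min_{B\in\mathcal V}Q(y-\vec B),\qquad \hat f_t=\hat V+\mathcal R_t\big[y-\vec{\hat V}\big].\tag{5}$$

In this mode we set $H=1+\log|\mathcal V|$, which is $\tilde O(1+s_0)$.

**Screen.** For $S\subseteq U$ with $|S|\le k$, let $\hat f_t^S$ be the ridge predictor $\mathcal R_t[y]$ computed with $U\setminus S$ in place of $U$. Let $\mathrm{RSS}_i=\min_v\sum_{t:u_t=i}(y_t-x_t^\top v)^2$, and let $d_i$ be the rank of the arms played for user $i$ in the epoch. Choose $\hat S$ to minimize

$$\sum_{t:\,u_t\in U\setminus S}\big(y_t-\operatorname{clip}\hat f_t^S(z_t)\big)^2+\sum_{i\in S}(\mathrm{RSS}_i+d_i),\tag{6}$$

and put $\hat f_t=\hat f_t^{\hat S}$. In this mode we set $H=1+\Gamma+k\sqrt d\log(2n)$. The correction $d_i$ cancels the expected amount of noise absorbed by a private fit, leaving fluctuations of order $\sqrt d$.

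**Algorithm 1: Serve$(U,\text{mode})$**

1. Set $\hat f=0$ and fix $\pi=|U|/n$.
2. For $\ell=0,1,\dots$, until the horizon ends:
   - Start an epoch of $N=2^\ell$ consecutive rounds, with $\epsilon=\sqrt{mH/(\pi N)}$.
   - Whenever $u_t\in U$, toss a fair coin to decide between playing (3) and drawing $x_t\sim q$.
   - After the epoch, compute $\hat f_1,\dots,\hat f_N$ from its data by (5) or (6).
   - In Screen mode, remove $\hat S$ from $U$. If $\hat S\neq\emptyset$, start a separate call Serve$(\hat S,\text{Fit})$.
   - Replace $\hat f$ by $\hat f^+=\frac1N\sum_{t}\operatorname{clip}\hat f_t$.

NESS has three options. The first is Serve$([n],\text{Fit})$ with the network ignored, that is, with $W=I$, $s_\theta=\sqrt n$, and $\mathcal V=\{0\}$. The second is Serve$([n],\text{Fit})$, and the third is Serve$([n],\text{Screen})$. It runs the option whose term in (7) below is smallest.

## V. Theoretical Analysis

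### A. Assumptions

We need only one further assumption.

**Assumption 3 (Contexts).** The lists $\mathcal A_t$ are i.i.d. from an arbitrary unknown distribution, independently of the users and the noise.

### B. Performance Guarantee

Fix a call of Serve, and put $\Psi=\sqrt{\pi(\beta^2\Gamma+mH)}$. Lemmas 1–3 concern one epoch, of length $N\le T$, conditionally on the preceding history. All results use Assumptions 1–3.

**Lemma 1 (Cost of exploration).** We have $\mathbb E\sum_{t:u_t\in U}g(x_t)\le C\Psi\sqrt N\log T$.

*Proof.* See Appendix B.

The next predictor needs to be accurate only on arms with small gaps. For a predictor $h$ and a context $c=(i,\mathcal A)$, define

$$F(h,c)=\max_{x\in\mathcal A}\big\{|h(i,x)-f(i,x)|-g(x)/5\big\}\ge0.$$

Below, $c=(u,\mathcal A)$ is a fresh context, independent of the epoch.

**Lemma 2 (Sparse fitting).** In Fit mode, $\mathbb E[\mathbf 1\{u\in U\}F(\hat f^+,c)]\le C\Psi/\sqrt N$.

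*Proof.* See Appendix C.

**Lemma 3 (Screening).** In Screen mode, $\mathbb E[\mathbf 1\{u\in U\setminus\hat S\}F(\hat f^+,c)]\le C\Psi/\sqrt N$.

*Proof.* See Appendix D.

**Lemma 4 (Regret of one call).** The expected regret in the rounds where a call chooses the arm is at most $C\Psi\sqrt T\log T$.

*Proof.* See Appendix E.

**Theorem 1.** For every $W$ and every $T\ge2$, NESS satisfies

$$R(T)=\tilde O\left(\sqrt{T\min\Big\{nd,\ \ \Gamma+ms_0,\ \ m\Big(\Gamma+k\sqrt d+\frac{ks_0}{n}\Big)\Big\}}\right).\tag{7}$$

*Proof.* See Appendix E.

**Remark 1.** Concavity of the logarithm gives

$$\Gamma\le nd\log\Big(1+\frac{s_\theta^2T\|W\|_F^2}{n^2d}\Big).$$

The right side is the factor $\Gamma_0$ of [1], with regularizer $s_\theta^{-2}$ and the random sum of squared weights replaced by its mean. Since $\|W\|^2\le n$, we also have $\Gamma\le rd\log(1+s_\theta^2T/d)$ at rank $r$. Thus (7) is never worse than (2), up to logarithms.

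For example, take $r=1$. If $M=d\le n$ and $s_0$ is bounded, the rate falls from $d\sqrt T$ to $\sqrt{dT}$. If $M=2$, $s_0=kd$, and $\sqrt d\le k\le n/\sqrt d$, it falls from $\sqrt{kdT}$ to $d^{1/4}\sqrt{kT}$.

**Theorem 2.** Let $M,d\ge2$, $s_\theta,s_v\ge\sqrt n$, and $T\ge C(nd^2+n^2d^{3/2}/k)$. Each of the following bounds holds for every algorithm on some instance satisfying Assumptions 1–3.

(a) For every $W$,
$$R(T)\ge c_0(\log T)^{-1/4}\sqrt{T\min\{ms_0,\ k\sqrt{md}\}}.$$

(b) For every $W$,
$$R(T)\ge c_0\sqrt{(kT/n)\min\{ms_0,\ kd\}}.$$

(c) For every $r\in[n]$ and a suitable $W$ of rank $r$, depending only on $n$ and $r$,
$$R(T)\ge c_0\sqrt{rdT}.$$

*Proof.* See Appendix F.

Part (a) is the cost of finding the anomalies. Part (b) is the cost of learning their preferences once they are known.

**Corollary 1.** Under the conditions of Theorem 2, let $R^*$ be the largest minimax regret over networks of rank at most $r$.

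(a) If $k=n$ or $s_0\le k\sqrt{d/m}$, and in particular if $k=\min\{s_0,n\}$, then
$$R^*=\tilde\Theta\Big(\sqrt{T\min\{nd,\ rd+ms_0\}}\Big).$$

(b) If $M$ is bounded, then for all $k$ and $s_0$,
$$R^*=\tilde\Theta\Big(\sqrt{T\big(rd+\min\{s_0,k\sqrt d\}+ks_0/n\big)}\Big).$$

*Proof.* The upper bounds follow from Theorem 1 and Remark 1. For (a), combine Theorem 2(c) with Theorem 2(b) if $k=n$, and with Theorem 2(a) otherwise. For (b), combine all three parts. ∎

**Remark 2.** Optimality refers to the class of all context distributions. The diverse distributions assumed in [1] may be easier. The lower bound $\Omega(\xi d\sqrt{nT}+\sqrt{s_0T})$ with $\xi\ge1$ stated in [1] cannot hold in general for fixed $M$, since it exceeds $\tilde O(\sqrt{ndT})$ for large $d$. We do not use it.

**Remark 3.** NESS does not claim to recover the anomalous users, and $\hat S$ may contain normal ones. Recovery requires further assumptions: when $W=I$, for example, a residual can be absorbed into $\Theta$.

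## VI. Conclusion

We determined the minimax regret of networked bandits with sparse anomalies, up to logarithms, in the two regimes of Corollary 1. The network and the anomalies contribute additively, and only the anomalies incur a polynomial dependence on the number of arms. Our bounds do not match when the anomalies are dense and $M$ grows polynomially. That case remains open, as do polynomial-time implementation and adaptation to unknown $k$ and $s_0$.

## Appendix

### A. Auxiliary Lemmas

We write $\mathbb E_t$ for expectation given the history before round $t$. The *design* of an epoch consists of its contexts, coins, and chosen arms. Given the preceding history, the design is independent of the noise in the rounds that the call serves during the epoch.

Since $|f|\le1$, every function $h$ satisfies

$$\psi(h-f)\le|\operatorname{clip}h-f|\le\min\{3,|h-f|\}\le3\psi(h-f).\tag{8}$$

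**Lemma 5.** Let $\mathcal I$ be a finite set.

(a) If $\mathbb Ee^{Z_j}\le a$ for all $j\in\mathcal I$, then $\mathbb E\max_jZ_j\le\log(a|\mathcal I|)$.

(b) Let $Y_t^j\in[0,1]$ be adapted processes, and put $\bar Y_t^j=\mathbb E_tY_t^j$. Every data-dependent index $\hat\jmath$ satisfies
$$\mathbb E\sum_t\bar Y_t^{\hat\jmath}\le2\,\mathbb E\sum_tY_t^{\hat\jmath}+2\log|\mathcal I|.$$

*Proof.* Part (a) follows from Jensen's inequality. For (b), we have $\mathbb E_te^{-Y_t^j}\le1-(1-e^{-1})\bar Y_t^j\le e^{-\bar Y_t^j/2}$. Apply (a) to $Z_j=\sum_t(\bar Y_t^j/2-Y_t^j)$. ∎

**Lemma 6.** Multisets satisfying (4) exist, and $\mathbb E_qg\le(J+1)\epsilon/2$. For every linear $h$ and every $x\in\mathcal A$,

$$3\psi(h(x))-\frac{g(x)}{10}\le\epsilon+\frac{180m}{\epsilon}\,\mathbb E_q\psi(h)^2.\tag{9}$$

*Proof.* We use the exchange argument of [22]. Work in the span of $\mathcal A^j$, of dimension $p\le m$. If $p=0$, take the empty multiset. Otherwise, choose $2p$ arms, with repetition, that maximize $\det\Sigma$, where $\Sigma=\sum x'x'^\top$.

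Put $\tau_x=x^\top\Sigma^{-1}x$. These values sum to $p$ over the multiset, so some member $x'$ has $\tau_{x'}\le1/2$. Replacing $x'$ by $x$ multiplies the determinant by $(1+\tau_x)(1-\tau_{x'})+(x^\top\Sigma^{-1}x')^2$. Maximality forces $\tau_x\le1$, and Cauchy–Schwarz gives (4).

Level $j$ has mass at most $2^{-j-1}$. Hence $q$ is well defined, and the bound on $\mathbb E_qg$ follows.

Let $j$ be the first level containing $x$, so that $2^j\epsilon\le\epsilon+2g(x)$. Inequality (4) remains true with $\psi(h)$ in place of $h$, because it is trivial if any term on the right is truncated. Thus $\psi(h(x))^2\le4m2^j\,\mathbb E_q\psi(h)^2$. Now (9) follows from
$$3\psi(h(x))\le\frac{2^j\epsilon}{20}+\frac{45\,\psi(h(x))^2}{2^j\epsilon}.\qquad∎$$

**Lemma 7.** The following hold for $U$, and also when the ridge quantities are computed from any subset of $U$ fixed before the epoch.

(a) $\mathbb E\sum_{t:u_t\in U}\psi(\omega_t(z_t))^2\le2\Gamma$.

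(b) With $P=(I+\Phi\Phi^\top/\lambda)^{-1}$,
$$Q(a)=a^\top Pa=\sum_t\frac{\big(a_t-\phi_t^\top A_t^{-1}\sum_{j<t}\phi_ja_j\big)^2}{1+\phi_t^\top A_t^{-1}\phi_t}.$$

(c) Let $a=\Phi\theta+\rho+\eta$, where $\rho$ is determined by the design and $\|\rho\|\le1$. Given the design, $\mathcal R_t[a](z)-\phi(z)^\top\theta$ is Gaussian, with absolute mean at most $2\omega_t(z)$ and standard deviation at most $\omega_t(z)$.

*Proof.* (a) As in [26], the inequality $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$ bounds the sum by $2\log\det(A_{N+1}/\lambda)$. Conjugating by $I\otimes O$, with $O$ orthogonal, preserves this determinant. Averaging over uniform $O$ replaces $x_tx_t^\top$ by $\|x_t\|^2I/d$. By concavity and monotonicity,
$$\log\det(A_{N+1}/\lambda)\le d\log\det\Big(I+\frac1{\lambda d}\sum_{t\le N}w_{u_t}w_{u_t}^\top\Big).$$
Take expectations, using concavity again and $\mathbb Ew_{u_t}w_{u_t}^\top=WW^\top/n$.

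(b) This identity is from [27]. The first equality is the Woodbury formula. For the second, let $a\sim\mathcal N(0,P^{-1})$. Given its earlier coordinates, $a_t$ has mean $\phi_t^\top A_t^{-1}\sum_{j<t}\phi_ja_j$ and variance $1+\phi_t^\top A_t^{-1}\phi_t$. Compare the joint density with the product of the conditional densities.

(c) The error equals $\phi(z)^\top A_t^{-1}\big(-\lambda\theta+\sum_{j<t}\phi_j(\rho_j+\eta_j)\big)$. Use $\lambda\|\theta\|^2\le1$ and the fact that both $\lambda I$ and $\sum_{j<t}\phi_j\phi_j^\top$ are dominated by $A_t$. ∎

### B. Proof of Lemma 1

Each round has $u_t\in U$ with probability at most $\pi$. By Cauchy–Schwarz and Lemma 7(a),

$$\mathbb E\sum_{t:u_t\in U}\psi(\omega_t(z_t))\le\sqrt{2\pi N\Gamma}.\tag{10}$$

A greedy arm has a nonnegative objective in (3). The arm selected by (3) therefore satisfies $g(x_t)\le10\beta\psi(\omega_t(z_t))$, and (10) bounds the cost of these rounds. By Lemma 6, draws from $q$ cost at most $\pi N(J+1)\epsilon/2$. Since $\epsilon\ge T^{-1/2}$, this is at most $C\sqrt{\pi NmH}\log T$. ∎

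### C. Proof of Lemma 2

Round the entries of $V$ toward zero to obtain $V^\circ\in\mathcal V$. Then $|V-V^\circ|\le T^{-1/2}$ on every arm. Consequently,
$$a:=y-\vec V^\circ=\Phi\theta+\rho+\eta,\qquad\|\rho\|\le1.$$
For $B\in\mathcal V$, put $D_B=B-V^\circ$ and $e_t^B=D_B-\mathcal R_t[\vec D_B]$. For each user, $e_t^B$ is linear in the arm. Linearity of ridge regression gives

$$\hat f_t-f=\big(\mathcal R_t[a]-\phi^\top\theta\big)+e_t^{\hat V}+(V^\circ-V).\tag{11}$$

The first term does not involve $\hat V$, so we can bound it arm by arm. We show that the mean square of the second term is controlled by $H$ alone. This is what keeps the factor $m$ away from $\Gamma$.

*Step 1: error on the sample.* Write $D=\vec D_{\hat V}$. By (5), $Q(a-D)\le Q(a)$, and hence $Q(D)\le2D^\top Pa$.

Define $G_B=\vec D_B^\top P\eta/\sqrt{Q(\vec D_B)}$, with $G_B=0$ if the denominator vanishes. Given the design, $G_B$ is a centered Gaussian with variance at most one, since $P^2\preceq P$. Also, $Q(\Phi\theta)\le1$ and $Q(\rho)\le1$. Cauchy–Schwarz now gives
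$$Q(D)\le4\big(2+\max_B|G_B|\big)^2.$$
Since $\mathbb Ee^{G_B^2/4}\le\sqrt2$, Lemma 5(a) yields $\mathbb EQ(D)\le CH$.

*Step 2: error on a fresh context.* For fixed $B$, the function $e_t^B$ is determined before round $t$. Set
$$Y_t^B=\mathbf 1\{u_t\in U,\ \omega_t(z_t)\le1\}\,\psi(e_t^B(z_t))^2.$$
Lemma 7(b) gives $\sum_tY_t^B\le2Q(\vec D_B)$. Thus $\mathbb E\sum_t\bar Y_t^{\hat V}\le CH$ by Lemma 5(b). Each served round uses $q$ with probability one half, so

$$\sum_t\mathbb E\Big[\mathbf 1\{u\in U\}\,\mathbb E_{x\sim q}\big[\mathbf 1\{\omega_t(u,x)\le1\}\psi(e_t^{\hat V}(u,x))^2\big]\Big]\le CH.\tag{12}$$

*Step 3: the worst arm.* Let $b_t(c)\ge0$ be the maximum of the objective in (3) at the fresh context. Each served round uses (3) with probability one half. Therefore (10) gives

$$\sum_t\mathbb E[\mathbf 1\{u\in U\}b_t(c)]\le2\beta\sqrt{2\pi N\Gamma}.\tag{13}$$

If some arm of $c$ has $\omega_t>1$, then $b_t(c)\ge\beta-0.4\ge3\ge F(\operatorname{clip}\hat f_t,c)$.

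Suppose instead that all arms have $\omega_t\le1$. Condition on $c$ and the design. By Lemma 7(c) and a union bound over the $M$ arms, the first term of (11) is at most $\beta\omega_t$ in absolute value on all arms, except on an event $\mathcal E_t$ of probability at most $1/T$. Off this event, (8) and (11) give
$$|\operatorname{clip}\hat f_t-f|\le\beta\psi(\omega_t)+3\psi(e_t^{\hat V})+T^{-1/2}.$$
Split $g/5$ equally between the first two terms, and apply (9) to the second. In both cases we obtain
$$F(\operatorname{clip}\hat f_t,c)\le b_t(c)+\epsilon+\frac{180m}\epsilon\mathbb E_q\big[\mathbf 1\{\omega_t\le1\}\psi(e_t^{\hat V})^2\big]+T^{-1/2}+3\cdot\mathbf 1_{\mathcal E_t}.$$

The function $F$ is convex in its first argument. Summing over $t$ and using (12) and (13),
$$N\,\mathbb E[\mathbf 1\{u\in U\}F(\hat f^+,c)]\le2\beta\sqrt{2\pi N\Gamma}+\pi N\epsilon+\frac{CmH}{\epsilon}+\frac{4\pi N}{\sqrt T}\le C\Psi\sqrt N.\qquad∎$$

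### D. Proof of Lemma 3

Let $S^*$ be the set of anomalous users in $U$. It is one of the at most $(n+1)^k$ candidates in (6). Define
$$h_t^S=\mathbf 1\{u_t\in U\setminus S\}\big(\operatorname{clip}\hat f_t^S-f\big)(z_t).$$

Every user, anomalous or not, has linear mean payoffs. Hence
$$\mathrm{RSS}_i+d_i=\sum_{t:u_t=i}\eta_t^2-\chi_i,$$
where, given the design, $\chi_i$ is a centered chi-square variable with $d_i\le d$ degrees of freedom. Subtracting $\sum_t\eta_t^2$ from (6) leaves

$$\sum_t\big((h_t^S)^2-2h_t^S\eta_t\big)-\sum_{i\in S}\chi_i.\tag{14}$$

We need three estimates.

First, $\mathbb Ee^{\tau\chi_i}\le e^{2d\tau^2}$ for $|\tau|\le1/4$. Lemma 5(a), with $\tau=\pm1/(4\sqrt d)$, gives $\mathbb E\max_i|\chi_i|\le5\sqrt d\log(2n)$.

Second, $h_t^S$ is determined before $\eta_t$ is drawn. Thus $\exp\sum_t\big(h_t^S\eta_t/2-(h_t^S)^2/8\big)$ has mean one, and Lemma 5(a) gives
$$\mathbb E\max_S\sum_t\big(2h_t^S\eta_t-\tfrac12(h_t^S)^2\big)\le4k\log(n+1).$$

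Third, the users in $U\setminus S^*$ follow the network exactly. Apply Lemma 7(c) to this set with $\rho=0$. Given the design, the mean of $(h_t^{S^*})^2$ is at most $9$ and at most five times the corresponding squared width. Lemma 7(a) then gives $\mathbb E\sum_t(h_t^{S^*})^2\le18\Gamma$. Also, $\mathbb E\sum_th_t^{S^*}\eta_t=0$.

Comparing (14) at $\hat S$ and $S^*$, we conclude that
$$\tfrac12\mathbb E\sum_t(h_t^{\hat S})^2\le18\Gamma+4k\log(n+1)+10k\sqrt d\log(2n)\le CH.$$

Now apply Lemma 5(b) to $Y_t^S=\mathbf 1\{u_t\in U\setminus S\}\psi((\hat f_t^S-f)(z_t))^2$, which is at most $(h_t^S)^2$ by (8). Since $q$ is used with probability one half,
$$\sum_t\mathbb E\big[\mathbf 1\{u\in U\setminus\hat S\}\,\mathbb E_q\psi(\hat f_t-f)^2\big]\le CH.$$
For each user, $\hat f_t-f$ is linear in the arm. By (8), (9), and convexity of $F$,
$$N\,\mathbb E[\mathbf 1\{u\in U\setminus\hat S\}F(\hat f^+,c)]\le\pi N\epsilon+CmH/\epsilon\le C\Psi\sqrt N.\qquad∎$$

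### E. Proofs of Lemma 4 and Theorem 1

For a predictor $h$, define
$$\delta(h,c)=\max_{x\in\mathcal A}\{|h-f|(i,x)-\Delta(x)/4\}\ge0.$$
Fix $c$, suppress the user, and write $\delta=\delta(\hat f,c)$. Let $\hat x$ be greedy and $x^*$ optimal. Since $|\hat f-f|\le\Delta/4+\delta$, we have
$$g(x)=\hat f(\hat x)-\hat f(x)\le\tfrac54\Delta(x)-\tfrac34\Delta(\hat x)+2\delta,$$
$$g(x)\ge\hat f(x^*)-\hat f(x)\ge\tfrac34\Delta(x)-2\delta.$$
These inequalities imply

$$\delta(\hat f^+,c)\le F(\hat f^+,c)+\tfrac25\delta(\hat f,c),\qquad\Delta(x)\le\tfrac43g(x)+\tfrac83\delta(\hat f,c).\tag{15}$$

Let $\delta_\ell=\mathbb E[\mathbf 1\{u\in U\}\delta(\hat f,c)]$, with $U$ and $\hat f$ taken at the start of epoch $\ell$. Initially, $\delta_0\le\pi\le\Psi$. The set $U$ never grows, so Lemmas 2 and 3 and (15) give
$$\delta_{\ell+1}\le C\Psi2^{-\ell/2}+\tfrac25\delta_\ell.$$
Because $2\sqrt2/5<1$, it follows that $\delta_\ell\le C\Psi2^{-\ell/2}$.

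By Lemma 1 and the second part of (15), epoch $\ell$ has regret at most $C\Psi2^{\ell/2}\log T$. Every epoch that starts has $2^\ell\le T$, and completing the last epoch can only increase regret. Summing proves Lemma 4.

For Theorem 1, consider the three options. In the first, the model is valid with $\Theta=(\bar\theta_1,\dots,\bar\theta_n)$ and $V=0$. Then $\Gamma=nd\log(1+T/d)$ and $H=1$, so Lemma 4 gives $\tilde O(\sqrt{ndT})$. In the second option it gives $\tilde O(\sqrt{T(\Gamma+ms_0)})$.

In the third option, the Screen call has regret $\tilde O(\sqrt{mT(\Gamma+k\sqrt d)})$. It starts at most $1+\log_2T$ Fit calls, each with $\pi\le k/n$. Conditionally on its starting history, each has regret $\tilde O(\sqrt{(kT/n)(\Gamma+ms_0)})$. Adding these bounds proves (7). ∎

### F. Proof of Theorem 2

We lower-bound the average regret under priors on valid instances. Arm lists with fewer than $M$ elements are padded by repetition.

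**Parts (b) and (c).** We use the standard argument of [28]. Consider a *cell*: a context event of probability $p\ge1/T$, on which the same $K\ge2$ arms are offered. One uniformly random arm has mean $\gamma=\frac14\sqrt{K/(pT)}$, and the others have mean zero. Different cells have independent parameters.

Condition on all contexts and on the other cells' parameters, and suppose that the cell occurs $L$ times. Let $n_j$ count the plays of arm $j$ in the cell, and let $\mathbb E_0$ refer to the law in which all its means are zero. By Pinsker's inequality, making arm $j$ the good arm increases the mean of $n_j$ by at most $L\gamma\sqrt{\mathbb E_0n_j}/2$. Averaging over $j$, the regret in the cell is at least
$$\gamma L\big(1-1/K-\tfrac\gamma2\sqrt{L/K}\big).$$
Since $\mathbb EL=pT$ and $\mathbb EL^{3/2}\le(\mathbb EL^2)^{3/4}\le2(pT)^{3/2}$, its expectation is at least $\sqrt{KpT}/16$.

For (b), take $\Theta=0$, $K=m$, and $s=\min\{\lfloor s_0/k\rfloor,\lfloor d/m\rfloor\}$. Draw the arm list uniformly from $s$ disjoint lists of $K$ standard basis vectors. Fix $k$ anomalous users, and make each pair of such a user and a list a cell. Then $p=1/(ns)$, and $V$ has $ks\le s_0$ nonzero entries. The regret is at least $(k/16)\sqrt{msT/n}$, which proves (b).

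For (c), split the users into $r$ communities of size at least $\lfloor n/r\rfloor$, and let $W$ average within each community. Take $V=0$ and give the members of each community a common parameter. Use $\lfloor d/2\rfloor$ disjoint pairs of basis vectors as equally likely arm lists. There are $r\lfloor d/2\rfloor$ cells, each with $p\ge1/(rd)$. This proves (c).

In both constructions, each parameter has squared norm at most $nd^2/(16T)\le1$, so Assumption 2 holds.

**Part (a): construction.** Set
$$K=m-1,\qquad s=\max\Big\{1,\Big\lfloor\min\Big\{\frac{s_0}{8k},\sqrt{\frac{d-1}K}\Big\}\Big\rfloor\Big\},\qquad n_0=\lfloor n/k\rfloor,$$
$$N=\Big\lfloor\frac{T}{28nn_0K}\Big\rfloor,\qquad\alpha=\frac{c_1}{\sqrt{\log T}},\qquad a=\sqrt{\alpha/N},\qquad\gamma=\frac{a\sqrt s}8,$$
where $c_1$ is a small universal constant, chosen so that in particular $\alpha\le1$. Then $1+Ks^2\le d$, and the condition on $T$ ensures $N\ge64s^3$.

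Reserve one coordinate $e_0$ and $K$ disjoint blocks of $s^2$ coordinates. In each round, draw $\zeta$ uniformly from $\{\pm1\}^{s^2}$. Offer the zero vector and $K$ *risky* arms. Risky arm $b$ is $(e_0+\zeta^{(b)}/s)/\sqrt2$, where $\zeta^{(b)}$ places $\zeta$ in block $b$. These arms have unit norm.

Let every column of $\Theta$ equal $-\sqrt2\gamma e_0$. Since the columns of $W$ sum to one, every risky arm has mean $-\gamma$ for a normal user. An anomaly $(i,b,\xi)$ sets $v_i=\sqrt2s\,\xi^{(b)}$. It changes the mean of arm $b$ for user $i$ to $-\gamma+\zeta^\top\xi$.

Let $\nu$ be the law under which the $s^2$ entries of $\xi$ are independent, equal to $\pm a$ with probability $1/(2s)$ each, and zero otherwise. Define
$$\mathcal G=\{\xi:s\le\|\xi\|_0\le8s\}.$$
A binomial variable with integer mean has that mean as a median [29]. Together with Markov's inequality, this gives $\nu(\mathcal G)\ge3/8$.

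Fix $k$ disjoint groups of $n_0$ users, and treat them independently. With probability one half, a group has no anomaly. Otherwise, draw a uniform user $i$ in it, a uniform $b\in[K]$, and $\xi\sim\nu$, and insert the anomaly if $\xi\in\mathcal G$.

Each inserted anomaly has at most $\min\{8s,s^2\}\le s_0/k$ nonzero entries. Its norm is at most $4as^{3/2}\le1/2$, and also $\sqrt2\gamma\le1/2$. Thus all instances satisfy Assumptions 1–3.

**Part (a): a testing bound.** Fix a group and condition on the other groups' parameters. Let $\mathbb P_0$ be the law with no anomaly in this group. Fix $(i,b)$, and let $\bar{\mathbb P}$ be the mixture over $\xi\sim\nu$ of the laws with anomaly $(i,b,\xi)$. In this auxiliary mixture we insert the anomaly even if $\xi\notin\mathcal G$. Let $n_{i,b}$ count the plays of arm $b$ for user $i$. We claim that

$$\big|\bar{\mathbb P}(n_{i,b}\ge N)-\mathbb P_0(n_{i,b}\ge N)\big|\le1/16.\tag{16}$$

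The proof must allow the learner to inspect $\zeta$ before deciding whether to play the arm.

Stop the interaction at the $N$-th such play. If the horizon ends first, append plays with fresh vectors $\zeta$ until there are exactly $N$. The event in (16) is observable in this experiment. Let $\zeta_l$ and $y_l$, $l\le N$, be the vectors and payoffs of these plays, and put
$$X=\sum_l(y_l+\gamma)\zeta_l,\qquad\Sigma=\sum_l\zeta_l\zeta_l^\top.$$
The likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P_0$ is
$$\Lambda=\mathbb E_{\xi\sim\nu}\exp\big(\xi^\top X-\tfrac12\xi^\top\Sigma\xi\big).$$
Under $\mathbb P_0$, each $X_j$ is a sum of $N$ conditionally standard Gaussian increments. Hence $X_j\sim\mathcal N(0,N)$, whatever the selection rule.

Tilt coordinate $j$ of $\nu$ by $\exp(\xi_jX_j-N\xi_j^2/2)$. The result is a product measure, whose normalizing constants and means are
$$Z_j=1-\frac1s+\frac{e^{-\alpha/2}}s\cosh(aX_j)\ge\frac12,\qquad\mu_j=\frac{ae^{-\alpha/2}\sinh(aX_j)}{sZ_j}.$$
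The matrix $\Sigma-NI$ has zero diagonal. Jensen's inequality under the tilted measure therefore gives

$$\log\Lambda\ge\sum_j\log Z_j-\tfrac12\mu^\top(\Sigma-NI)\mu\ge\sum_j\log Z_j-\tfrac12\|\Sigma\|\|\mu\|^2.\tag{17}$$

Gaussian integration gives
$$\mathbb E_0Z_j=1,\qquad\mathbb E_0(Z_j-1)^2=\frac{\cosh\alpha-1}{s^2}\le\frac{\alpha^2}{s^2},\qquad\mathbb E_0\|\mu\|^2\le4a^2\sinh\alpha\le8a^2\alpha.$$
Since $\log Z\ge(Z-1)-(Z-1)^2$ for $Z\ge1/2$, we obtain $-\mathbb E_0\sum_j\log Z_j\le\alpha^2$.

It remains to bound $\|\Sigma\|$. The selected vectors form an $N$-element subset of at most $2T$ independent sign vectors. For a fixed unit vector $w$, we have $\mathbb Ee^{(w^\top\zeta)^2/4}\le\sqrt2$. Take a union bound over all subsets and over a $1/4$-net of the sphere of size at most $9^{s^2}\le9^N$. This gives
$$\mathbb P_0(\|\Sigma\|\ge2h)\le(26T)^Ne^{-h/4}.$$
So $\|\Sigma\|\le CN\log T$ except with probability $T^{-2}$. On the exceptional event, we use $\|\Sigma\|\|\mu\|^2\le Ns^2\cdot a^2s^2\le\alpha T^2$. Taking expectations in (17),
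$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})=-\mathbb E_0\log\Lambda\le C\alpha^2\log T+\alpha/2\le1/128$$
for sufficiently small $c_1$. Pinsker's inequality proves (16).

**Part (a): regret.** Under $\mathbb P_0$, the group's regret is $\gamma\sum_{i,b}\mathbb E_0n_{i,b}$. If this is at least $\gamma n_0KN/16$, the group's average regret under the prior is at least $c_0\gamma T/n$.

Otherwise, Markov's inequality and (16) show that $\bar{\mathbb P}(n_{i,b}\ge N)$ is at most $1/8$ on average over $(i,b)$. For $\xi\in\mathcal G$, the symmetric variable $\zeta^\top\xi$ has variance at least $64\gamma^2$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality gives
$$\mathbb P(\zeta^\top\xi\ge2\gamma)\ge\tfrac16(15/16)^2\ge1/7.$$

Call a round *favorable* if $u_t=i$ and $\zeta^\top\xi\ge2\gamma$. Given $\xi\in\mathcal G$, a Chernoff bound shows that there are at least $T/(14n)$ favorable rounds, except with probability $e^{-T/(56n)}\le1/16$. In each of them, any arm other than $b$ loses at least $\gamma$.

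With average probability at least $3/8-1/8-1/16=3/16$, we therefore have $\xi\in\mathcal G$, $n_{i,b}<N$, and regret at least
$$\gamma\big(T/(14n)-N\big)\ge\gamma T/(28n).$$
So the group's average regret is at least $c_0\gamma T/n$ in this case too.

Summing over the $k$ groups and using $n_0\ge n/(2k)$, the average regret is at least
$$c_0k\gamma T/n\ge c_0\sqrt{\alpha kKsT}.$$
Finally, $kKs\ge c_0\min\{ms_0,k\sqrt{md}\}$ by the choice of $K$ and $s$. This proves (a). ∎
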